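# Lower Bounds and the Minimax Rate for Combinatorial Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the contextual semi-bandit of Hwang, Chai and Oh (2023), in which an agent picks $K$ of $N$ arms per round and earns a monotone Lipschitz function of their scores. Their algorithm CN-UCB has regret $\tilde O(\sqrt{\tilde d\max\{\tilde d,K\}\,T})$, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) matrix. We show that the factor multiplying $\sqrt T$ can be replaced by its square root, and by nothing smaller. With independent noise, the minimax regret is
$$\tilde\Theta\Big((\tilde d\max\{\tilde d,K\})^{1/4}\sqrt T\Big).$$
Two further lower bounds show what this improvement requires. Every algorithm that is optimistic with constant probability has regret $\Omega(\sqrt{\tilde dKT})$, so CN-UCB is optimal among such algorithms when $K\ge\tilde d$. If contexts may react to past feedback, every algorithm has regret $\Omega(d^{2/3}\sqrt T)$ for $d$-dimensional linear scores, even when all contexts come from a known set of $d^2$ vectors.

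## 1 Introduction

**Table 1.** Regret up to logarithmic factors, for regularization $\lambda\asymp K$, bounded score norm and long horizons.

| Result | Applies to | Contexts | Regret |
|---|---|---|---|
| Hwang et al. (2023) | CN-UCB | Fixed | $\le(\tilde d\max\{\tilde d,K\})^{1/2}\sqrt T$ |
| Hwang et al. (2023) | CN-TS | Fixed | $\le\tilde d\sqrt{KT}$ |
| **Theorem 1** | All algorithms | Fixed | $\ge(\tilde d\max\{\tilde d,K\})^{1/4}\sqrt T$ |
| **Theorem 2** | Optimistic algorithms | Fixed | $\ge\sqrt{\tilde dKT}$ |
| **Theorem 3** | CN-Elim | Fixed | $\le(\tilde d\max\{\tilde d,K\})^{1/4}\sqrt T$ |
| **Theorem 4** | All algorithms, linear scores | Reactive, known catalogue | $\ge d^{2/3}\sqrt T$ |

In a contextual combinatorial bandit, an agent repeatedly sees a feature vector for each arm, selects a set of arms, and observes their noisy scores. Slate recommendation and routing are standard examples. Hwang et al. (2023) model the scores by a wide ReLU network and analyze an upper confidence bound algorithm, CN-UCB, and a Thompson sampling algorithm, CN-TS. They prove no lower bound.

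For linear scores and additive rewards, Takemura et al. (2021) found the optimal rate when the number of arms is unrestricted, and Wen et al. (2025) studied elimination with finitely many arms. For single-arm kernel bandits, Ma and Scarlett (2026) proved a general lower bound in terms of the maximal information gain. These results do not determine the rate in terms of $\tilde d$. That quantity is computed from all $TN$ contexts, played or not, at a regularization level that grows with $K$.

Two families of algorithms improve on UCB in related settings. Staged elimination (Auer, 2002; Valko et al., 2013; Kassraie and Krause, 2022) removes the dimension from the confidence radius, but its regret still multiplies the dimension by the norm of the score function. Reductions to regression (Foster and Rakhlin, 2020; Qin and Zhang, 2026) add these two quantities, but pay a factor $\sqrt N$. They give the optimal rate when $N$ is constant. In a combinatorial problem, however, $N$ exceeds $K$ and may be far larger.

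This paper makes three contributions.

- **The minimax rate.** We prove a lower bound for the ReLU NTK of any depth, with an additive reward and any $N\ge2K$. A new algorithm, CN-Elim, matches it for all monotone Lipschitz rewards. Its regret is additive in dimension and norm, with only logarithmic explicit dependence on $N$.
- **A limit for optimism.** No choice of confidence bounds or sampling distribution brings an optimistic algorithm below $\sqrt{\tilde dKT}$.
- **A limit for reactive contexts.** Jin (2026) proved an $\Omega(d^{3/4}\sqrt T)$ bound when the environment can generate new feature vectors in response to feedback. We show that a polynomial loss remains when it can only select from a small known set.

## 2 Problem Setting

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The restriction of a vector $v$ to the coordinates in $S$ is $v_S$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\iota=\log(3TN)$.

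### 2.2 Contextual Combinatorial Bandit

In round $t\in[T]$, the agent sees contexts $x_{t,1},\dots,x_{t,N}$ and chooses a *super arm* $S_t\subset[N]$ of size $K$. It observes $v_{t,i}=h(x_{t,i})+\xi_{t,i}$ for $i\in S_t$, where $h$ is an unknown function with values in $[0,1]$. With $v_t^*=(h(x_{t,i}))_{i\in[N]}$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_SR(S,v_t^*)-R(S_t,v_t^*)\Big).$$
The agent has an oracle $\mathbb O$, a fixed map with $\mathbb O(u)\in\arg\max_SR(S,u)$.

On unit vectors, the NTK of depth $L\ge2$ is a function $\kappa$ of the inner product. Define the arc-cosine functions (Cho and Saul, 2009)
$$k_0(r)=1-\frac{\arccos r}{\pi},\qquad k_1(r)=rk_0(r)+\frac{\sqrt{1-r^2}}{\pi}.$$
Starting from $\Sigma_1=\Theta_1=r$, set $\Sigma_{l+1}=k_1(\Sigma_l)$ and $\Theta_{l+1}=\Theta_lk_0(\Sigma_l)+\Sigma_{l+1}$. Then $\kappa=(\Theta_L+\Sigma_L)/2$. Let $\mathbf H$ be the kernel matrix of all $TN$ contexts, and let $\mathbf h$ be the vector of their mean scores.

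**Assumption 1 (Reward).** $R(S,v)$ is nondecreasing in $v$, and $|R(S,v)-R(S,v')|\le\|(v-v')_S\|_2$.

**Assumption 2 (Contexts).** The contexts are fixed before the interaction. Each is a unit vector with two equal halves, and $\mathbf H$ is positive definite. The ambient dimension is unrestricted.

**Assumption 3 (Noise).** The $\xi_{t,i}$ are independent, centered and $1$-sub-Gaussian.

**Remark 1.** Hwang et al. state only a conditional mean-zero, sub-Gaussian assumption on the noise. Some independence is necessary for our upper bound. If arms in one round may share their noise, every algorithm has regret $\tilde\Omega(\sqrt{\tilde dKT})$; see Appendix A.2.

### 2.3 Effective Dimension and Instance Class

Let $\gamma(\mu)=\log\det(\mathbf I+\mathbf H/\mu)$. The effective dimension is $\tilde d=\gamma(\lambda)/\log(1+TN/\lambda)$.

**Definition 1.** Given $T,N,K,\lambda,\Gamma,B$, the class $\mathcal I$ consists of the instances that satisfy Assumptions 1–3, $\gamma(\lambda)\le\Gamma$, and $\mathbf h^\top\mathbf H^{-1}\mathbf h\le B^2$. We put
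$$D=B\sqrt{\lambda\Gamma},\qquad G=\Gamma+D.$$

In this notation, the bound derived for CN-UCB is $\tilde O(G\sqrt T)$. Hwang et al. take $\lambda\asymp K$ and treat $B$ and $L$ as constants. Then $G$ equals $\sqrt{\tilde d\max\{\tilde d,K\}}$ up to logarithms.

**Condition 1.** $N\ge2K$, $\lambda\ge K$, $B\ge1$, $\Gamma\ge11+4\log(1+LTN)$, and $T\ge G^2$.

The last inequality says that $G\sqrt T\le T$.

## 3 Lower Bounds for Fixed Contexts

### 3.1 Regret of Arbitrary Algorithms

**Theorem 1.** Under Condition 1, for every algorithm there is an instance in $\mathcal I$ on which
$$\mathcal R(T)\ge\frac1{32}\sqrt{\frac{GT}{\log(e+\Gamma/(\lambda B^2))}}.$$
The instance has Gaussian noise and reward $R(S,v)=K^{-1/2}\sum_{i\in S}v_i$. The algorithm may know $R$ and all contexts in advance.

**Discussion of Theorem 1.** When $\lambda\asymp K\ge\Gamma$ and $B$ is constant, the bound has order $(\Gamma K)^{1/4}\sqrt T$. Thus the rate $\sqrt{\tilde dT}$ suggested by single-arm bandits is unattainable. The factor $K$ enters through the level $\lambda$ at which $\tilde d$ is measured.

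### 3.2 Regret of Optimistic Algorithms

**Definition 2.** An algorithm that plays $S_t=\mathbb O(u_t)$ is *$p$-optimistic* if, on every instance in $\mathcal I$ and in every round,
$$\mathbb P\Big(R(S_t,u_t)\ge\max_SR(S,v_t^*)\Big)\ge p.$$
The vector $u_t$ may be any randomized function of the information available to the agent.

The analyses of CN-UCB and CN-TS rest on this property with constant $p$ (Hwang et al., 2023, Corollary 1 and Lemma 3).

**Theorem 2.** Under Condition 1, there is an instance in $\mathcal I$ on which every $p$-optimistic algorithm has
$$\mathcal R(T)\ge\tfrac14\,pB\sqrt{\lambda\Gamma T}.$$

**Discussion of Theorem 2.** For $K\ge\tilde d$, this matches the CN-UCB bound. In that regime, a minimax-optimal algorithm can be $p$-optimistic only if $p=\tilde O((\tilde dK)^{-1/4})$. Earlier limitations of optimism concern instance-dependent regret (Lattimore and Szepesvári, 2017) and general function classes (Foster et al., 2018). Our instance, like that of Foster et al., keeps offering actions that might be good but are not worth testing.

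### 3.3 Proof Sketch of Theorems 1 and 2

Both proofs use clusters of contexts whose scores can be varied separately.

**Lemma 1.** Let $0<a\le1/4$ and $\lambda\ge1$, and partition $[T]\times[N]$ into sets $C_0,\dots,C_m$. There are contexts satisfying Assumption 2 such that
$$\gamma(\lambda)\le1+2\log(1+LTN)+\sum_{j=1}^m\log(1+a|C_j|/\lambda).$$
Moreover, if $h=c$ on $C_0$ and $h=c+c_j$ on $C_j$ for $j\ge1$, then
$$\mathbf h^\top\mathbf H^{-1}\mathbf h\le\pi c^2+\sum_{j=1}^mc_j^2/a.$$

For Theorem 1, we run $m$ two-point testing problems in succession, as in Chu et al. (2011). The norm constraint forces each to have an eigenvalue of order $m/B^2$. When this is below $\lambda$, together they add only $m^2/(\lambda B^2)$ to $\gamma(\lambda)$. We can therefore take $m\asymp D$, which may far exceed $\Gamma$. A related balance gives the fourth root in the dimension-free lower bound of Abe and Long (1999).

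For Theorem 2, every round introduces a new cluster. Appendix A contains both proofs.

## 4 Combinatorial Neural Elimination (CN-Elim)

### 4.1 Challenges in Matching the Lower Bound

Ridge regression with penalty $\mu$ has bias at most $B\sqrt\mu$ times its confidence width. Guarding against this bias at every context costs $B\sqrt{\mu\gamma(\mu)T}$, which can be of order $D\sqrt T$.

We instead control the total squared bias over all competitive arms, including those that are not played. A regressor with penalty $\mu p$ will predict only at arms that it has probability at least $p$ of observing. Its total squared bias is then $O(\mu B^2)$, whatever the value of $p$. The difficulty is to choose these probabilities for all arms at once while playing only competitive super arms. A greedy list does this.

### 4.2 CN-Elim Algorithm

Write $\mathbf H$ as the Gram matrix of features $\phi(x)$. Then $h(x)=\langle\phi(x),\theta\rangle$ on the contexts, with $\|\theta\|^2=\mathbf h^\top\mathbf H^{-1}\mathbf h$. A *regressor* with penalty $\alpha$ stores pairs $(\phi,v)$ and sets $V=\alpha\mathbf I+\sum\phi\phi^\top$. At a context $x$, its *prediction* is $\phi(x)^\top V^{-1}\sum v\phi$ and its *width* is $\|\phi(x)\|_{V^{-1}}$. Both require only kernel evaluations at contexts already seen.

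Let $Q=2^{\bar b}$ be the least power of two with $Q\ge TN$. Set
$$\bar s=\lceil\log_2(2TK)\rceil,\quad\Lambda=2\log(2\bar sT^2NK),\quad\epsilon_s=2^{-s}\sqrt K,\quad w_s=\min\{1,\epsilon_s/\sqrt\Lambda\}.$$

> **Algorithm 1: CN-Elim**
>
> **Input:** penalties $\mu_0,\dots,\mu_{\bar s-1}>0$.
>
> **Initialization:** for $0\le s<\bar s$ and $0\le b\le\bar b$, create an empty regressor $(s,b)$ with penalty $\mu_s2^b/Q$.
>
> **In round $t$:** set $\mathcal U_0=[0,1]^N$, and write $\mathcal A_s=\{\mathbb O(u):u\in\mathcal U_s\}$. For $s=0,\dots,\bar s-1$:
>
> 1. Start an empty list. Let $n_i$ be the current number of entries that contain arm $i$. Put $\sigma_i=\infty$ if $n_i=0$. Otherwise, let $\sigma_i$ be the width at $x_{t,i}$ of regressor $(s,\lfloor\log_2n_i\rfloor)$.
> 2. While the list has fewer than $Q$ entries and some $S\in\mathcal A_s$ has $\sum_{i\in S}\sigma_i^2>w_s^2$, append the lexicographically first such $S$ and update the $n_i$ and $\sigma_i$. Repetitions are allowed.
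> 3. Draw $J$ uniformly from $[Q]$. If the list has a $J$-th entry, play it. For each played arm $i$, let $r_i$ count the entries among the first $J$ that contain $i$, and add $(\phi(x_{t,i}),v_{t,i})$ to every regressor $(s,b)$ with $r_i\le2^{b+1}$. Then **end the round**.
> 4. If there is no $J$-th entry, let $\hat v_i$ be the prediction at $x_{t,i}$ of regressor $(s,\lfloor\log_2n_i\rfloor)$, for $i\in\bigcup\mathcal A_s$. Set
> $$\mathcal U_{s+1}=\{u\in\mathcal U_s:\|(u-\hat v)_S\|_2\le2\epsilon_s\text{ for all }S\in\mathcal A_s\},$$
> or $\mathcal U_{s+1}=\mathcal U_s$ if this set is empty.
>
> If the round has not ended, play any member of $\mathcal A_{\bar s}$ and discard the feedback.

The separation into levels is due to Auer (2002). Using a subsample to represent the full Gram matrix is familiar from online row sampling (Cohen et al., 2016).

### 4.3 Regret of CN-Elim

**Theorem 3.** Suppose Assumptions 1–3 hold.

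(a) Let $\Gamma\ge1$ and $\mu_s=\max\{1,\epsilon_s\}\sqrt{\lambda\Gamma}/B$. On every instance in $\mathcal I$,
$$\mathcal R(T)\le C\big(\iota\sqrt{GT}+\iota^2\Gamma\sqrt K+\iota^3D\big).$$
Under Condition 1, this is $\tilde O(\sqrt{GT})$.

(b) If $\mu_s=\mu$ for all $s$, then
$$\mathcal R(T)\le C\Big(\iota\sqrt{T\big(1+\gamma(\mu)+\mu\,\mathbf h^\top\mathbf H^{-1}\mathbf h\big)}+\iota^2\sqrt K\,(1+\gamma(\mu))\Big).$$

**Discussion of Theorem 3.** Under Condition 1, Theorems 1 and 3 show that the minimax regret is $\tilde\Theta(\sqrt{GT})$, compared with the guarantee $\tilde O(G\sqrt T)$ for CN-UCB. Part (b) needs no knowledge of the norm or the effective dimension. The proof applies to any kernel, with $\|\theta\|^2$ in place of $\mathbf h^\top\mathbf H^{-1}\mathbf h$.

This is a statistical result. CN-Elim uses the kernel directly instead of training a network. It accesses $R$ only through the oracle, but we do not bound its running time or its number of oracle calls.

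### 4.4 Proof Sketch of Theorem 3

Call a visit to level $s$ *complete* if its final list has fewer than $Q$ entries. Step 4 is reached only in complete visits. In such a visit,
$$\sum_{i\in S}\sigma_i^2\le w_s^2\le1\qquad\text{for all }S\in\mathcal A_s,\tag{1}$$
so the predictions $\hat v_i$ are defined before $J$ is drawn. Their errors decompose as
$$\hat v_i-h(x_{t,i})=\underbrace{-\alpha\,\phi(x_{t,i})^\top V^{-1}\theta}_{\beta_{t,s,i}}+\underbrace{\phi(x_{t,i})^\top V^{-1}\textstyle\sum\xi\phi}_{\eta_{t,s,i}},$$
where $\alpha$, $V$ and the sum refer to the regressor that predicts arm $i$. Set both terms to zero if $i\notin\bigcup\mathcal A_s$ or if round $t$ has no complete visit to level $s$.

**Lemma 2 (Exploration).** The number $X_s$ of rounds that end at level $s$ satisfies $\mathbb EX_s\le1+4(\bar b+1)\gamma(\mu_s)/w_s^2$.

**Lemma 3 (Total bias).** $\mathbb E\sum_t\|\beta_{t,s}\|_2^2\le2(\bar b+1)\mu_s\|\theta\|^2$.

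**Lemma 4 (Noise).** With probability at least $1-1/(TK)$, every complete visit has $\|(\eta_{t,s})_S\|_2\le\epsilon_s$ for all $S\in\mathcal A_s$.

The algorithm may eliminate the optimal super arm. On the event of Lemma 4, this requires $\|\beta_{t,s}\|_2>\epsilon_s$ at some level. We charge the resulting loss to Lemma 3. Appendix B gives the details.

## 5 Lower Bound for Reactive Contexts

### 5.1 Challenges with a Fixed Catalogue

The confidence bound behind CN-UCB (Abbasi-Yadkori et al., 2011) tolerates contexts that depend on past feedback. Linearizing the network needs only a finite set of contexts fixed before initialization. It is therefore natural to ask whether Theorem 3 extends to a *reactive environment*, which selects each round's contexts from a fixed catalogue $\mathcal X$ using $h$, the history and private randomness.

Jin (2026) hides a good arm by correlating a newly drawn Gaussian feature vector with the agent's estimation error. With a polynomial-size catalogue, the environment can choose only $O(\log d)$ bits per arm, so that construction is unavailable. We fix the good arm's direction in advance, and use the environment's choices to erase its effect on all other arms.

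### 5.2 Regret under Reactive Contexts

**Theorem 4.** Let $q$ be a sufficiently large power of two, $A=q(q^2+q+1)$ and $d=2A+1$. There is a set $\mathcal X$ of at most $d^2$ vectors in the unit ball of $\mathbb R^d$ with the following property. Let $K\ge1$ and $N=KA$, and let $T\ge d^3$ be a multiple of $q$. Take standard Gaussian noise and $R(S,v)=K^{-1/2}\sum_{i\in S}v_i$. For every algorithm, there are a reactive environment and a score function $h=\langle\cdot,\theta\rangle$, with $\|\theta\|\le2$ and $h(\mathcal X)\subset[0,1]$, such that
$$\mathcal R(T)\ge d^{2/3}\sqrt T/200.$$

**Discussion of Theorem 4.** On any fixed sequence of contexts from $\mathcal X$, Theorem 3(b) with the linear kernel gives $\tilde O(\sqrt{dT})$ regret when $K\le d$. Reactivity therefore costs a factor of at least $d^{1/6}$, up to logarithms.

Theorem 4 concerns the linear kernel. It rules out an extension of Theorem 3 to reactive contexts for all kernels, but not one specific to the ReLU NTK. We also do not know whether $2/3$ is the optimal exponent. For $K=1$, the upper bound of Jin (2026) shows that it is at most $3/4$.

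### 5.3 Proof Sketch of Theorem 4

The horizon is divided into $q$ stages, each with one good arm among $A\asymp d$ candidates. Each stage receives only about $q^2$ new coordinates. In these coordinates, the good arm shifts every other arm's score by $\pm\delta$, which would normally reveal it quickly.

Each candidate also involves one nuisance coordinate, shared across stages. The environment chooses its coefficient so that the posterior mean of the nuisance term cancels the shift. Because the code vectors are equiangular, the posterior variances reveal nothing either. Every stage is then as hard as a new $A$-armed bandit, and the total regret has order $\sqrt{qAT}$.

Adaptive coefficients were used to bias regression estimates by Lattimore (2023) and Hu and Simchi-Levi (2026). Keeping the posterior Gaussian across stages follows Jin (2026). Appendix C contains the proof.

## 6 Conclusion

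For fixed contexts and independent noise, the regret of combinatorial neural bandits can be reduced from $G\sqrt T$ to $\sqrt{GT}$, and no further, up to logarithms. Optimistic algorithms cannot attain this rate when $K$ is large, and for general kernels it fails once contexts react to feedback. This paper leaves open an oracle-efficient algorithm with the same rate and the exact exponent for reactive catalogues.

# Appendix

## A Lower Bounds for Fixed Contexts

### A.1 Proof of Lemma 1

On $[0,1]$, the functions $k_0$ and $k_1$ are continuous and strictly increasing, with ranges $[1/2,1]$ and $[1/\pi,1]$. Hence $\kappa$ is continuous and strictly increasing there, with $\kappa(1)=(L+1)/2$ and $\kappa(0)\ge\Sigma_L(0)\ge1/\pi$. Since $\Theta_1(0)=0$ and $\Theta_{l+1}\le\Theta_l+1$, we also have $\kappa(0)\le L/2$.

Let $b=1/(4TN)$. Since $a+b\le1/2$, there are $0\le r_0<r_1<1$ with $\kappa(r_1)=\kappa(1)-b$ and $\kappa(r_0)=\kappa(r_1)-a$. Take orthonormal vectors $e$, $(e_j)$ and $(e_{t,i})$. For $(t,i)\in C_j$, set
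$$z_{t,i}=\sqrt{r_0}\,e+\sqrt{r_1-r_0}\,e_j+\sqrt{1-r_1}\,e_{t,i},\qquad x_{t,i}=(z_{t,i},z_{t,i})/\sqrt2.$$
Distinct contexts have inner product $r_1$ within a cluster and $r_0$ across clusters. Thus
$$\mathbf H=\kappa(r_0)\mathbf 1\mathbf 1^\top+a\sum_{j=0}^m\mathbf 1_{C_j}\mathbf 1_{C_j}^\top+b\mathbf I\succ0.$$

The map $M\mapsto\log\det(\mathbf I+M)$ is subadditive on positive semidefinite matrices. The all-ones term and the $C_0$ term each contribute at most $\log(1+LTN)$ to $\gamma(\lambda)$, and $b\mathbf I$ contributes at most $1/4$. This proves the first claim.

Write $\mathbf H=\Phi\Phi^\top$, where the columns of $\Phi$ are $\sqrt{\kappa(r_0)}\mathbf 1$, the vectors $\sqrt a\,\mathbf 1_{C_j}$, and the columns of $\sqrt b\,\mathbf I$. Then $\mathbf h=\Phi\vartheta$ for a vector with $\|\vartheta\|^2=c^2/\kappa(r_0)+\sum_{j\ge1}c_j^2/a$. Since $\Phi^\top\mathbf H^{-1}\Phi$ is an orthogonal projection, the second claim follows. ∎

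Under Condition 1, we have $1+2\log(1+LTN)\le\Gamma/2$. To verify $\gamma(\lambda)\le\Gamma$ below, it therefore suffices to bound the sum in Lemma 1 by $\Gamma/2$.

### A.2 Proof of Theorem 1

Set
$$\ell=\log\Big(e+\frac{\Gamma}{\lambda B^2}\Big),\quad m=\Big\lfloor\frac G{4\ell}\Big\rfloor,\quad\tau=\Big\lfloor\frac Tm\Big\rfloor,\quad\Delta=\frac1{2\sqrt{K\tau}},\quad a=\frac{2m\Delta^2}{B^2}.$$
Since $\Gamma\ge11$, we have $G/(4\ell)\ge\Gamma/(4\log(e+\Gamma))\ge1$, so $m\ge G/(8\ell)$. Also $T\ge16m^2$, which gives $\tau\ge16m$, $\Delta\le1/8$ and $a\le1/32$.

Divide the first $m\tau$ rounds into $m$ blocks of length $\tau$. Let $C_j$ consist of arms $1,\dots,K$ in the rounds of block $j$, and let $C_0$ contain all other pairs. For $\omega\in\{\pm1\}^m$, put $h=\Delta$ on $C_0$ and $h=\Delta+\omega_j\Delta$ on $C_j$.

**Membership in $\mathcal I$.** Lemma 1 gives $\mathbf h^\top\mathbf H^{-1}\mathbf h\le\pi\Delta^2+B^2/2\le B^2$. The sum in its first bound equals $m\log(1+m/(2\lambda B^2))$.

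- If $\Gamma\le\lambda B^2$, then $G\le2D$ and $m\le D/2$. The sum is at most $m^2/(2\lambda B^2)\le\Gamma/8$.
- If $\Gamma>\lambda B^2$, then $G\le2\Gamma$ and $m\le\Gamma/(2\ell)$. The sum is at most $m\ell\le\Gamma/2$.

**Regret.** Fix a round in block $j$ and all signs except $\omega_j$. Let $F=|S_t\cap[K]|/K$. The regret in this round is $\sqrt K\Delta(1-F)$ if $\omega_j=1$. Since $N\ge2K$, it is $\sqrt K\Delta F$ if $\omega_j=-1$.

The two laws of the history have KL divergence at most $K\tau(2\Delta)^2/2=1/2$. By Pinsker's inequality, the two expectations of $F$ differ by at most $1/2$. The average of the two regrets is therefore at least $\sqrt K\Delta/4$. Averaging over $\omega$ and summing over rounds gives regret at least
$$\frac{m\tau\sqrt K\Delta}{4}=\frac{m\sqrt\tau}{8}\ge\frac18\sqrt{\frac{mT}{2}}\ge\frac1{32}\sqrt{\frac{GT}{\ell}}.$$
Some $\omega$ attains this value. ∎

**Shared noise (Remark 1).** In each round, let all arms of a cluster share one standard Gaussian noise variable. Repeat the argument with $m=\lfloor\Gamma/(4\log(e+\Gamma))\rfloor$ and $\Delta=1/(2\sqrt\tau)$. Since $\lambda\ge K$, the sum in Lemma 1 is at most $m\log(1+m/2)\le\Gamma/4$. The divergence is at most $2\tau\Delta^2=1/2$. The regret is thus at least $\frac1{32}\sqrt{K\Gamma T/\log(e+\Gamma)}$.

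### A.3 Proof of Theorem 2

Apply Lemma 1 with $C_t=\{t\}\times[K]$ for $t\in[T]$ and $a=\lambda\Gamma/(4KT)$. Since $T\ge D^2$, we have $a\le B^2a\le1/4$. The sum in Lemma 1 is at most $TaK/\lambda=\Gamma/4$.

Let $g=D/(4\sqrt T)$ and define
$$R([K],v)=K^{-1/2}\sum_{i\le K}v_i,\qquad R(S,v)=g\quad\text{for }S\ne[K].$$
Let $h^{(0)}=0$. Let $h^{(t)}$ equal $B\sqrt a$ on $C_t$ and zero elsewhere. With Gaussian noise, all these instances belong to $\mathcal I$.

Under $h^{(t)}$, the optimal reward in round $t$ is $\sqrt KB\sqrt a=2g$. Optimism in that round forces $S_t=[K]$, so this choice has probability at least $p$. The instances $h^{(t)}$ and $h^{(0)}$ agree before round $t$, so the probability is the same under $h^{(0)}$. There, each such choice costs $g$. Hence the regret under $h^{(0)}$ is at least $pgT$. ∎

## B Regret Bound for CN-Elim

Since $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$, we have
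$$\gamma(\mu)\le\max\{1,\mu'/\mu\}\,\gamma(\mu')\qquad\text{for all }\mu,\mu'>0.\tag{2}$$
Given the past and the final list at level $s$, step 3 adds arm $i$ to regressor $(s,b)$ with probability
$$\min\{n_i,2^{b+1}\}/Q.\tag{3}$$
In the next three proofs, we fix $s$ and write $V_b$ and $\alpha_b$ for the matrix and penalty of regressor $(s,b)$.

### B.1 Proof of Lemma 2

Call a list entry *initial* if it contains an arm that appears in no earlier entry. Each list has at most $N$ initial entries, so the expected number played is at most $TN/Q\le1$.

Suppose that a non-initial entry $S$ is played. Just before it was appended, each $i\in S$ had count $r_i-1\ge1$. Its width came from regressor $b=\lfloor\log_2(r_i-1)\rfloor$. Since $r_i\le2^{b+1}$, that regressor receives the observation. Thus, with the matrices taken before the update,
$$\sum_b\ \sum_{i\text{ added to }b}\|\phi(x_{t,i})\|_{V_b^{-1}}^2>w_s^2.$$
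For positive semidefinite $M$, we have $\det(\mathbf I+M)\ge1+\operatorname{tr}M$. Hence $\sum_b\log\det(V_b/\alpha_b)$, which starts at zero and never decreases, grows by at least $\log(1+w_s^2)\ge w_s^2/2$.

The contexts are deterministic, so (3) shows that the final matrices satisfy
$$\mathbb E[V_b/\alpha_b]\preceq\mathbf I+\frac2{\mu_s}\sum_{t,i}\phi(x_{t,i})\phi(x_{t,i})^\top.$$
By concavity and (2), $\mathbb E\log\det(V_b/\alpha_b)\le\gamma(\mu_s/2)\le2\gamma(\mu_s)$. Summing over $b$ proves the lemma. ∎

### B.2 Proof of Lemma 3

The potential $\Psi_b=\alpha_b^2\,\theta^\top V_b^{-1}\theta$ starts at $\alpha_b\|\theta\|^2$, never increases, and stays nonnegative.

Consider a complete visit in round $t$. Let $P_{t,b}$ be the set of arms whose final count satisfies $2^b\le n_i<2^{b+1}$. These are the arms predicted by regressor $b$. In rounds without a complete visit, let $P_{t,b}$ be empty.

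Let $W\subset P_{t,b}$ be the arms that step 3 adds to regressor $b$, and let $X$ have their features as rows. The set $W$ lies inside a member of $\mathcal A_s$, so (1) gives $\operatorname{tr}(XV_b^{-1}X^\top)\le1$. The updated matrix dominates $V_b+X^\top X$. By the Woodbury identity, $\Psi_b$ decreases by at least
$$(\beta_{t,s})_W^\top\big(\mathbf I+XV_b^{-1}X^\top\big)^{-1}(\beta_{t,s})_W\ge\tfrac12\|(\beta_{t,s})_W\|_2^2.$$

Both $P_{t,b}$ and $\beta_{t,s}$ are determined before $J$ is drawn. By (3), each $i\in P_{t,b}$ belongs to $W$ with conditional probability at least $2^b/Q$. Therefore
$$\frac{2^b}{2Q}\,\mathbb E\sum_t\sum_{i\in P_{t,b}}\beta_{t,s,i}^2\le\alpha_b\|\theta\|^2=\frac{2^b}Q\mu_s\|\theta\|^2.$$
Cancel $2^b/Q$ and sum over $b$. ∎

### B.3 Proof of Lemma 4

Draw all indices $J$ in advance. For each level, draw an independent copy of the noise array, and use copy $s$ in rounds that end at level $s$. This preserves the law of the interaction, because the level and super arm are chosen before any noise from that round is read.

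Widths depend on stored contexts but not on stored scores. By induction over levels and rounds, the visits, lists and stored contexts of level $s$ are functions of the indices $J$ and the noise copies $0,\dots,s-1$. They are therefore independent of copy $s$.

Conditionally on them, $\eta_{t,s,i}$ is a linear form in independent $1$-sub-Gaussian variables. With $\phi=\phi(x_{t,i})$, its squared coefficients sum to
$$\phi^\top V_b^{-1}(V_b-\alpha_b\mathbf I)V_b^{-1}\phi\le\sigma_i^2.$$
Hence $|\eta_{t,s,i}|>\sqrt\Lambda\,\sigma_i$ has probability at most $2e^{-\Lambda/2}$. A union bound over the $TN\bar s$ triples gives failure probability at most $1/(TK)$. Otherwise, (1) yields $\|(\eta_{t,s})_S\|_2\le\sqrt\Lambda\,w_s\le\epsilon_s$. ∎

### B.4 Proof of Theorem 3

Fix a round and let $S^*=\mathbb O(v_t^*)$. If $S=\mathbb O(u)$, then $R(S^*,u)\le R(S,u)$, so
$$R(S^*,v_t^*)-R(S,v_t^*)\le\|(u-v_t^*)_{S^*}\|_2+\|(u-v_t^*)_S\|_2.\tag{4}$$
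In particular, every member of $\mathcal A_0$ has regret at most $2\sqrt K$. The sets $\mathcal A_s$ are nested, so the failure event of Lemma 4 contributes at most $2$ to $\mathcal R(T)$.

Now work on the event of Lemma 4, and fix a cutoff $s^*\le\bar s$. In round $t$, let $s$ be the first level at which the round ends, or $\|\beta_{t,s}\|_2>\epsilon_s$, or $s=s^*$. At each earlier level $s'$, the prediction error on every member of $\mathcal A_{s'}$ is at most $2\epsilon_{s'}$. Thus $v_t^*$ satisfies all constraints imposed so far, and the empty-set rule has not been used.

The played super arm is $\mathbb O(u)$ for some $u\in\mathcal U_s$. If $s\ge1$, both it and $S^*$ belong to $\mathcal A_{s-1}$. On each of them, $u$ and $v_t^*$ differ by at most $4\epsilon_{s-1}$. By (4), the round's regret is at most $16\epsilon_s$. This bound also holds for $s=0$.

Since $\epsilon\,\mathbb 1\{\|\beta\|_2>\epsilon\}\le\|\beta\|_2^2/\epsilon$, we obtain
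$$\mathcal R(T)\le2+16T\epsilon_{s^*}+16\sum_{s<s^*}\Big(\epsilon_s\,\mathbb EX_s+\frac1{\epsilon_s}\mathbb E\sum_t\|\beta_{t,s}\|_2^2\Big).$$
We have $w_s^{-2}\le\Lambda\max\{1,\epsilon_s^{-2}\}$, and both $\Lambda$ and $\bar b+1$ are $O(\iota)$. Lemmas 2 and 3 give
$$\mathcal R(T)\le C\sqrt K+16T\epsilon_{s^*}+C\iota^2\sum_{s<s^*}\Big(\gamma(\mu_s)\max\{\epsilon_s,\epsilon_s^{-1}\}+\frac{\mu_s\|\theta\|^2}{\epsilon_s}\Big).\tag{5}$$
Note that $\sum_s\epsilon_s\le2\sqrt K$ and $\sum_{s<s^*}\epsilon_s^{-1}\le\epsilon_{s^*}^{-1}$.

**Part (a).** By (2), $\gamma(\mu_s)\le\Gamma+D/\max\{1,\epsilon_s\}$. Also $\mu_s\|\theta\|^2\le D\max\{1,\epsilon_s\}$. A summand of (5) is therefore at most $\epsilon_s\Gamma+2D$ if $\epsilon_s\ge1$, and at most $2G/\epsilon_s$ otherwise. The whole sum is at most
$$2\Gamma\sqrt K+C\iota D+2G/\epsilon_{s^*}.$$

Let $s^*$ be the first level with $\epsilon_{s^*}\le\iota\sqrt{G/T}$. It exists because $\epsilon_{\bar s}\le1/T$. If $s^*=0$, the sum in (5) is empty. Otherwise $\epsilon_{s^*}>\frac12\iota\sqrt{G/T}$. In both cases, (5) gives the stated bound. Under Condition 1, we have $D\le\sqrt T$ and $\Gamma\sqrt K\le\sqrt\Gamma\,D\le\sqrt{GT}$.

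**Part (b).** Put $F=1+\gamma(\mu)+\mu\|\theta\|^2$. The sum in (5) is at most $2\sqrt K\gamma(\mu)+F/\epsilon_{s^*}$. Choose $s^*$ as above, with $F$ in place of $G$. ∎

## C Lower Bound for Reactive Contexts

### C.1 The Catalogue and the Prior

Let $P=q^2+q+1$, so that $A=qP$. We use a classical construction of equiangular lines from a projective plane (see Lemmens and Seidel, 1973).

Index the coordinates of $\mathbb R^P$ by the points of the plane of order $q$. For each line, form $q$ vectors supported on it. Each has entry $1$ at one designated point of the line, and a different row of a $q\times q$ Hadamard matrix on its other $q$ points. Distinct vectors on the same line have inner product $1$, and vectors on different lines have inner product $\pm1$. Normalizing gives unit vectors $c_1,\dots,c_A$ with
$$|\langle c_a,c_{a'}\rangle|=1/(q+1)\qquad(a\ne a').$$

Write $\mathbb R^d=\mathbb R\oplus\mathbb R^A\oplus(\mathbb R^P)^q$. The catalogue consists of $x_0=(1,0,0)$ and the vectors
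$$x_{j,a,r}=(1,\ re_a,\ c_a\text{ in block }j),\qquad j\in[q],\ a\in[A],\ r\in[-2,2]\cap q^{-2}\mathbb Z.$$
Its size is $1+qA(4q^2+1)\le1+4A^2\le d^2$.

Divide the horizon into $q$ equal stages. Each contains $n=KT/q$ selections of base arms, which we call *pulls*. Set
$$\varepsilon^2=\frac A{256n},\qquad\delta=\frac\varepsilon{q+1},\qquad\sigma^2=4q\delta^2.$$
Independently draw $\zeta\sim\mathcal N(0,\sigma^2\mathbf I_A)$ and uniform indices $a_1^*,\dots,a_q^*\in[A]$. Let
$$\theta=(\tfrac12,\ \zeta,\ \varepsilon c_{a_1^*},\dots,\varepsilon c_{a_q^*}).$$

The event $\mathcal E=\{\|\zeta\|_\infty\le\varepsilon/16\}$ fails with probability at most $2Ae^{-q/2048}$, which is below $0.05$ for large $q$. Since $T\ge d^3$, we have $\varepsilon^2\le1/(256d)$. On $\mathcal E$, all scores therefore lie in $[0,1]$ and $\|\theta\|^2\le1/2$. Dividing the contexts by $\sqrt6$ and multiplying $\theta$ by $\sqrt6$ gives the norms required in Theorem 4 without changing any score.

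### C.2 The Environment

Each round has $A$ *slots*, and each slot holds $K$ copies of one context. At the start of stage $j$, the environment has numbers $m_a,\nu_a$ for each slot, defined below and initially equal to $0,\sigma^2$. Slot $a$ is *live* if $\nu_a\ge\sigma^2/2$.

Let $\omega_a=\operatorname{sign}\langle c_a,c_{a_j^*}\rangle$. For each live slot, the environment draws a signal
$$y_a=-\frac{\omega_a\delta}{\nu_a}(\zeta_a-m_a)+\sqrt{1-\delta^2/\nu_a}\;g_a,$$
where the $g_a$ are fresh standard Gaussians. Slot $a$ is *offered* if it is live and $|y_a|\ge1/2$. Throughout the stage, an offered slot shows $x_{j,a,r_a}$, where $r_a$ is the grid point nearest to $1/y_a$. Every other slot shows $x_0$.

We first analyze an *ideal experiment*. It displays these same contexts, but an offered slot has mean feedback
$$\tfrac12+\zeta_a/y_a+\varepsilon\langle c_a,c_{a_j^*}\rangle.\tag{6}$$
Let $\mathcal G_j$ contain the algorithm's random seed and all pulls, feedback, signals and hidden indices from stages before $j$. Given the hidden index of its stage, each signal or observation has a Gaussian likelihood involving at most one coordinate of $\zeta$. By induction, the $\zeta_a$ are independent Gaussians given $\mathcal G_j$, and they are independent of $a_j^*,\dots,a_q^*$.

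We define $m_a$ and $\nu_a$ as their conditional means and variances. These are fixed functions of the past pulls, feedback, signals and hidden indices. The real environment applies the same functions to its own history.

### C.3 Proof of Theorem 4

Steps 1–3 concern the ideal experiment.

**Step 1: The other slots reveal nothing about $a_j^*$.** Given $\mathcal G_j$ and $a_j^*$, each live signal $y_a$ is standard Gaussian and has covariance $-\omega_a\delta$ with $\zeta_a$. Therefore
$$\zeta_a\mid(\mathcal G_j,a_j^*,y)\ \sim\ \mathcal N(m_a-\omega_a\delta y_a,\ \nu_a-\delta^2),\tag{7}$$
independently over live slots. For an offered slot, put $Z_a=\zeta_a/y_a+\omega_a\delta$. By (7), its conditional law is
$$\mathcal N\big(m_a/y_a,\ (\nu_a-\delta^2)/y_a^2\big),$$
which does not depend on $a_j^*$. Put $Z_a=0$ for the other slots. It follows that $a_j^*$ is uniform given $(\mathcal G_j,y,Z)$. By (6), the mean feedback of slot $a$ is
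$$\tfrac12+Z_a+(\varepsilon-\delta)\,\mathbb 1\{a=a_j^*\text{ and }a\text{ is offered}\}.\tag{8}$$

**Step 2: Most slots stay live.** By (7), signals reduce $\nu_a$ by at most $q\delta^2=\sigma^2/4$ in total. A pull of slot $a$ observes $\zeta_a$ with a coefficient of magnitude at most $2$, so it reduces the variance by at most $4\sigma^4$. A slot that is not live has therefore been pulled more than $1/(16\sigma^2)$ times. There are $qn$ pulls in all, so the number of such slots is at most
$$16\sigma^2qn\le64\varepsilon^2n=A/4.$$
A standard Gaussian has magnitude at least $1/2$ with probability above $0.6$. Hence $a_j^*$ is offered with probability at least $0.45$.

**Step 3: The hidden slot is rarely pulled.** We use the argument of Auer et al. (2002), conditionally on $(\mathcal G_j,y,Z)$. Let $\bar n_a$ be the expected number of pulls of slot $a$ in stage $j$ when the last term of (8) is removed. The KL divergence from this reference law to the law with $a_j^*=a$ is at most $\varepsilon^2\bar n_a/2$. Since $\sum_a\bar n_a=n$, Pinsker's inequality bounds the expected number of pulls of $a_j^*$ by
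$$\frac1A\sum_a\Big(\bar n_a+\frac{n\varepsilon}2\sqrt{\bar n_a}\Big)\le\frac nA+\frac{n\varepsilon}2\sqrt{\frac nA}=\frac nA+\frac n{32}\le0.05\,n.$$
Call a pull a *miss* if the current hidden slot is offered and a different slot is pulled. By Step 2, the expected total number of misses is at least $0.4\,qn$.

**Step 4: Rounding has little effect.** Fix $\theta$ in $\mathcal E$. The real and ideal experiments differ only in their feedback means, by at most $\varepsilon/(32q^2)$ per pull. By the chain rule, their KL divergence is at most
$$\frac{qn\varepsilon^2}{2048\,q^4}=\frac A{2^{19}q^3}\le2^{-17}.$$
Their total variation distance is thus below $0.01$. There are at most $qn$ misses, so in the real experiment
$$\mathbb E\big[\#\text{misses}\cdot\mathbb 1_{\mathcal E}\big]\ge(0.4-0.05-0.01)\,qn\ge qn/3.$$

**Step 5: Each miss is costly.** On $\mathcal E$, an offered hidden slot has score at least $\frac12+7\varepsilon/8$. Every other slot has score at most $\frac12+\delta+\varepsilon/8$. The gap is at least $\varepsilon/2$, and the optimal super arm consists of the $K$ copies in the hidden slot. Each miss therefore adds at least $\varepsilon/(2\sqrt K)$ to the regret.

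Consequently, some $\theta$ in $\mathcal E$ satisfies
$$\mathcal R(T)\ge\frac{qn\varepsilon}{6\sqrt K}=\frac{\sqrt{qAT}}{96}\ge\frac{q^2\sqrt T}{96}\ge\frac{d^{2/3}\sqrt T}{200},$$
where the last step uses $d\le3q^3$. ∎
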